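# Halpern-Type Iteration Processes of Optimal Order for All Contraction Constants Simultaneously in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a $\rho$-Lipschitzian self-mapping of a real Hilbert space, $0<\rho\le1$, whose fixed point set lies at distance $R<\infty$ from the starting point. We construct a variant of the S-iteration process of Halpern-type which uses one evaluation of $T$ per step and no information about $\rho$. After $n$ evaluations it gives a point within $\sqrt{1+\varepsilon}\,\rho^nR$ of a fixed point, where $\varepsilon\in[0,1]$ is chosen freely. It also gives a point whose residual is within an absolute factor of the minimax residual for known $\rho$, for all $n$ and all $\rho\le 1$. If $\varepsilon>0$, the latter points converge strongly, also when $\rho=1$. A second process, after 40 preliminary evaluations, is within the factor $\sqrt2$ of the minimax residual for every $\rho$, and attains it for $\rho=1$. No process with prescribed coefficients has such residual bounds.

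*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J26, 47J20, 90C60

*Keywords.* Nonexpansive mapping; Contraction; S-iteration process; Halpern iteration process; Rate of convergence; Variational inequality

## 1. Introduction

Many problems of nonlinear analysis and optimization, including monotone variational inequalities, reduce to finding a fixed point of a nonexpansive mapping $T$ on a real Hilbert space $H$. The best way to proceed depends on the Lipschitz constant $\rho\le1$ of $T$, which is seldom known. Let $u$ be the starting point and $R$ its distance from $Fix(T)$. If $\rho<1$, the Picard iterates have error at most $\rho^nR$, and this rate is optimal in infinite dimensions [1]. If $\rho=1$, they need not converge.

In 1967, Halpern [2] introduced the process
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{1}$$
With suitable parameters it converges strongly for nonexpansive mappings [2, 3], but the necessary condition $\sum\alpha_n=\infty$ makes it slow on contractions. In 2007, Agarwal, O'Regan and Sahu [4] proposed the S-iteration process in order to combine speed on contractions with applicability to nonexpansive mappings. In 2011, Sahu [5] obtained strong convergence for its Halpern-type version
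$$y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad x_{n+1}=\beta_nTx_n+(1-\beta_n)Ty_n. \tag{2}$$
Sahu, Kumar and Wen [6] extended (2) to common solutions of a fixed point problem and two variational inequalities, and observed very fast convergence in examples. These works lead to the following question.

*Is there a single process which converges strongly for all nonexpansive mappings with a fixed point and which, for every $\rho$, is essentially as fast as the best process designed for that $\rho$?*

The benchmark is known. Sabach and Shtern [7] obtained the residual bound $\|x_n-Tx_n\|=O(R/n)$ for (1), and Lieder [8] and Kim [9] sharpened it to $2R/(n+1)$. In 2022, Park and Ryu [10] showed that (1), with parameters depending on $\rho$, has residual at most $c_n(\rho)R$ after $n$ evaluations, where
$$c_n(\rho)=\frac{1+\rho}{1+\rho^{-1}+\dots+\rho^{-n}}. \tag{3}$$
They also proved that, in sufficiently high dimension, no deterministic method has a smaller worst-case residual. For normed spaces see [11].

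Less is known when $\rho$ is not given. Diakonikolas [12, 13] obtained adaptive complexity estimates by running Halpern-type schemes in stages, with constant or logarithmic factors in the number of evaluations. For a contraction, such a factor changes the exponent in $\rho^n$. He, Xu, Dong and Mei [14] gave an adaptive choice of $\alpha_n$ with strong convergence and residual $O(R/n)$. Recently, Tran-Dinh, Anh and Tien [15] asked for efficient parameter-free methods that exploit hidden contractivity. Using difference quotients of $T$, they obtained the residual bound
$$\frac{1-\rho+2\rho^2}{(1-\rho)^2}\,\rho^n\|u-Tu\|.$$
This can exceed $c_n(\rho)R$ by a factor of order $(1-\rho)^{-3}$ and, as they point out, does not reduce to $O(R/n)$ as $\rho\to1$.

The purpose of this paper is to answer the above question affirmatively. Theorem 3.3 gives a strongly convergent process which keeps Picard's error bound up to a factor arbitrarily close to $1$, and the bound $c_n(\rho)R$ up to an absolute factor. Theorem 3.6 lowers the latter factor to $\sqrt2$ for a second process, at the cost of 40 evaluations. Theorem 3.7 shows that processes with prescribed coefficients, such as (1) and (2), cannot have these residual bounds.

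Both processes build on the weights of [10], and our energy functions are variants of the one used there. Momentum forms of (1) appear in [9, 16, 17]. The new point is to control the iteration while the estimate of $\rho$ is too small and keeps changing.

## 2. Preliminaries

Throughout, $T:H\to H$ satisfies $\|Tx-Ty\|\le\rho\|x-y\|$ with $0<\rho\le1$, and $Fix(T)\neq\emptyset$. A self-mapping $S$ of a closed convex set $C$ is covered by taking $T=SP_C$, where $P_C$ is the metric projection. We put
$$s=\rho^2,\qquad p=P_{Fix(T)}u,\qquad R=\|u-p\|.$$
For a sequence $\{y_n\}_{n\ge0}$ we write
$$r_n=y_n-Ty_n,\quad a_n=y_n-Ty_{n-1},\quad v_n=y_n-y_{n-1},\quad d_n=Ty_n-Ty_{n-1},$$
so that $r_n=a_n-d_n=a_{n+1}-v_{n+1}$. The *observed Lipschitz constants* are
$$q_0=0,\qquad q_n=\max\{q_{n-1},\|d_n\|/\|v_n\|\}, \tag{4}$$
with $0/0=0$. They are nondecreasing and do not exceed $\rho$.

**Lemma 2.1.** *For $x,y\in H$ and $m\in\mathbb R$,*
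$$\|mx+(1-m)y\|^2=m\|x\|^2+(1-m)\|y\|^2+m(m-1)\|x-y\|^2.$$

**Lemma 2.2.** ([18]) *If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $y\in Fix(T)$.*

**Lemma 2.3.** ([19]) *Let $0\le\psi_n\le(1-\theta_n)\psi_{n-1}+\theta_n\delta_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\limsup\delta_n\le0$. Then $\psi_n\to0$.*

The next lemma is needed only for Theorem 3.6. For $q=e^{-\lambda}\in(0,1]$ and $j\ge1$ define
$$[j]_q=\sum_{i=0}^{j-1}q^{2i-j+1}=\frac{\sinh j\lambda}{\sinh\lambda},\qquad h_j(q)=\frac{[j]_q}{j},\qquad g_j(q)=\frac{h_j(q)}{h_{j+2}(q)},$$
$$\alpha_j(q)=\frac{q^{j+1}}{[j+2]_q},\qquad\omega_j(q)=\frac{q^{-j-1}}{[j+2]_q},\qquad\gamma_j(q)=\frac{[j]_q}{[j+2]_q}.$$
We omit $q$ when it is clear from the context.

**Lemma 2.4.** *For $q,q'\in(0,1]$ and $j\ge1$ the following hold.*

(i) *$[j+1]^2=[j][j+2]+1$, $\ qh_{j+1}\le h_j$, $\ \alpha_j+\omega_j+\gamma_j=1$ and $1-\omega_j=q^2(1-\alpha_j)$.*

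(ii) *$h_j$ and $h_{j+1}/h_j$ are nonincreasing in $q$, $g_j\le1$ and $h_j\ge1+(j^2-1)\lambda^2/6$. Moreover, $h_j(qq')\ge h_j(q)h_j(q')$ and $g_j(qq')\le g_j(q)g_j(q')$.*

(iii) *$1-g_{j+1}\le\frac{j+2}{j+1}(1-g_j)$ and $g_j^{-1}-1\le\frac13(j+1)\lambda(q^{-2}-1)$.*

(iv) *With $\beta=([j+1]+1)^2/[j+2]^2$, we have $\beta h_{j+1}\le\sqrt{g_j}\,h_j$ and $\beta((j+3)h_{j+1}-3)\le jh_j$.*

(v) *If $q\le\rho$, then $0\le\alpha_j(\rho)-\alpha_j(q)\le\rho^j(\omega_j(q)-\omega_j(\rho))$.*

*Proof.* Part (i) follows from the definitions and the identity $q[j+1]=[j]+q^{j+1}$. For the rest we may assume $\lambda>0$. The function $\mathcal L(x)=\coth x-1/x$ is odd and increasing. On $[0,\infty)$ it is concave, because $(\sinh x/x)^3\ge\cosh x$, and $\mathcal L(x)\le\min\{x/3,\tanh(x/2)\}$. We have
$$\frac{h_k}{h_j}=\exp\int_{j\lambda}^{k\lambda}\mathcal L,\qquad h_j=\sum_{i=0}^{j-1}\frac{(q+q^{-1}-2)^i}{(2i+1)!}\prod_{l=1}^i(j^2-l^2). \tag{5}$$
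The second formula is the Taylor expansion at $1$ of a Chebyshev polynomial of the second kind.

(ii) The first assertions follow from (5). The product inequality for $h_j$ is Chebyshev's sum inequality. The one for $g_j$ holds because $-\log g_j$ vanishes at $\lambda=0$ and has second derivative $j^2/\sinh^2j\lambda-(j+2)^2/\sinh^2(j+2)\lambda\ge0$.

(iii) The function $F(x)=\int_{x-\lambda}^{x+\lambda}\mathcal L$ is concave on $[0,\infty)$, $F(0)=0$ and $g_j=e^{-F((j+1)\lambda)}$. Hence $g_{j+1}\ge g_j^{(j+2)/(j+1)}$, and Bernoulli's inequality gives the first estimate. With $\eta=\mathcal L((j+1)\lambda)<1$, concavity of $\mathcal L$ gives $g_j^{-1}-1\le e^{2\lambda\eta}-1\le\eta(e^{2\lambda}-1)$, which implies the second.

(iv) We have $\beta=\exp\big(-\int_{j\lambda}^{(j+2)\lambda}\tanh(x/2)\,dx\big)\le g_j$, and $h_{j+1}/h_j\le g_j^{-1/2}$ by (5). This gives the first estimate. Put $k=j+1$, $h=h_k$ and $h'=h_{k+1}$. By (i), the second estimate is equivalent to $((k+2)h-3)(kh+1)\le(kh-1)(k+1)h'$, that is, to
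$$(h-1)(kh+3)\le(kh-1)(k+1)(h'-h).$$
By (5), $(h_k-1)/(k^2-1)$ is nondecreasing in $k\ge2$, so $h'-h\ge(h-1)(2k+1)/(k^2-1)$. The right side is therefore at least $(h-1)(2k+1)h\ge(h-1)(kh+3)$.

(v) Let $\psi=\frac{d}{d\lambda}\log[j+2]\ge0$. Then
$$(j+1)\tanh\frac{(j+2)\lambda}2-\psi=\frac{[j+1]-(j+1)}{\sinh(j+2)\lambda}\ge0,$$
so $j+1+\psi\le e^{(j+2)\lambda}(j+1-\psi)$. The derivatives in $\lambda$ are $\alpha_j'=-(j+1+\psi)\alpha_j$ and $\omega_j'=(j+1-\psi)\omega_j$. Hence $0\le-\alpha_j'\le e^{-j\lambda}\omega_j'$, and integration gives (v). □

## 3. Main results

**Algorithm 3.1.** (1) *Initialization: Select $u\in H$ and $\varepsilon\in[0,1]$. Put $y_0=u$, $x_0=z_1=Tu$, $m_0=m_1=1$, $\theta_0=0$ and $n_0=12$.*

(2) *Iterative step: For $n\ge1$, with $q_n$ given by* (4), *compute*
$$\begin{cases}y_n=\frac1{m_n}z_n+\big(1-\frac1{m_n}\big)y_{n-1},\\ x_n=(1-m_n)Ty_{n-1}+m_nTy_n,\\ z_{n+1}=\theta_nu+(1-\theta_n)x_n,\\ m_{n+1}=1+(1-\theta_n)q_n^2m_n.\end{cases} \tag{6}$$
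*Here $\theta_n=0$ except at the anchoring indices $n_1<n_2<\cdots$. The index $n_j$ is the first $n\ge2n_{j-1}$, if any, such that*
$$m_n\ge n/12\quad\text{and}\quad\|x_n-u\|\ge(1-1/j)\|y_n-u\|. \tag{7}$$
*For $n=n_j$ we take $\theta_n=\varepsilon q_n^{2n+2}/(25j)$.*

**Remark 3.2.** The points $y_n$ and $z_n$ require $n$ evaluations of $T$. The first two lines of (6) have the form (2) with $\alpha_n(1-\beta_n)=1$, but their output becomes the next anchor. If $\varepsilon=0$, the test (7) is not needed.

**Theorem 3.3.** *Let $T:H\to H$ be $\rho$-Lipschitzian with $0<\rho\le1$ and $Fix(T)\ne\emptyset$. Let $\{y_n\}$ and $\{z_n\}$ be generated by Algorithm 3.1, and put $R_\varepsilon=\sqrt{1+\varepsilon}\,R$. Then:*

(i) *$\|z_n-p\|\le\rho^nR_\varepsilon$ and $\|y_n-p\|\le(1+\rho)\rho^nR_\varepsilon$ for all $n\ge1$.*

(ii) *$\|y_n-Ty_n\|\le Kc_n(\rho)R$ for all $n$, where $K=40$ if $\varepsilon=0$ and $K=200$ otherwise.*

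(iii) *If $\rho<1$, then $\limsup_n\|y_n-Ty_n\|/c_n(\rho)\le R_\varepsilon$.*

(iv) *If $\varepsilon>0$, then $\{y_n\}$ converges strongly to a fixed point of $T$. Either the limit is $P_{Fix(T)}u$, or $\sum\|y_{n+1}-y_n\|<\infty$.*

*Proof.* By induction and the monotonicity of $\{q_n\}$,
$$1\le m_n\le n,\qquad(1-q_n^2)m_n\le1,\qquad m_{n+1}\ge(1-\theta_n)m_n\qquad(n\ge1). \tag{8}$$
In particular, every anchoring index satisfies
$$n\ge24,\qquad n(1-s)\le n(1-q_n^2)\le12. \tag{9}$$

**Step 1.** *Proof of* (i).

Put $\sigma_n=s\|y_n-p\|^2-\|Ty_n-p\|^2\ge0$ and
$$\Phi_n=\|x_n-p\|^2+m_n\sigma_n,\qquad\Psi_n=\|z_{n+1}-p\|^2+(1-\theta_n)m_n\sigma_n.$$
Then $\Phi_0=\Psi_0=sR^2$. Apply Lemma 2.1 to $x_n-p$ and to $z_n-p=m_n(y_n-p)+(1-m_n)(y_{n-1}-p)$. With $D_n=m_n(m_n-1)(s\|v_n\|^2-\|d_n\|^2)\ge0$, we get
$$\Phi_n=s\|z_n-p\|^2+(m_n-1)\sigma_{n-1}-D_n\le s\Psi_{n-1}-D_n, \tag{10}$$
because $m_n-1\le s(1-\theta_{n-1})m_{n-1}$. Thus underestimating $\rho$ does no harm here. Lemma 2.1 also gives
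$$\Psi_n=(1-\theta_n)\Phi_n+\theta_n\big(R^2-(1-\theta_n)\|x_n-u\|^2\big). \tag{11}$$
Let $\kappa_n=1+\sum_{i\le n}\theta_i(s^{-i-1}-1)$ and $\kappa_{-1}=1$. By induction,
$$\Phi_n\le\kappa_{n-1}s^{n+1}R^2,\qquad\Psi_n\le\kappa_ns^{n+1}R^2.$$
The anchoring indices at least double, so by (9)
$$\kappa_n-1\le\frac\varepsilon{25}\sum_{24\le n_j\le n}(n_j+1)(1-s)\le\frac{\varepsilon}{25}\cdot\frac{25}{24}\cdot24=\varepsilon.$$
This proves the bound for $z_n$. The bound for $y_n$ follows by induction from (6), since $1-1/m_n\le s$ implies
$$\Big(1-\frac1{m_n}\Big)\frac{1+\rho}\rho+\frac1{m_n}\le1+\rho.$$

**Step 2.** *The numbers $U_n=\|a_{n+1}\|+\max\{\|a_{n+1}\|,\|v_{n+1}\|\}$ satisfy*
$$\|r_n\|\le U_n\le8\rho^nR_\varepsilon/m_{n+1}. \tag{12}$$

Put $b_n=x_n+m_nr_n$. Then $b_0=u$, and (6) gives
$$b_{n+1}=z_{n+1}+(m_{n+1}-1)r_n=\theta_nu+(1-\theta_n)\big((1-q_n^2)x_n+q_n^2b_n\big).$$
Note that $(1-q_n^2)\rho+q_n^2(1+\rho)\le\rho(1+\rho)$. Using the bound for $\Phi_n$ and the convexity of $\|\cdot\|^2$, we obtain inductively $\|b_n-p\|^2\le(1+\rho)^2\kappa_{n-1}s^nR^2$. Now
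$$m_{n+1}a_{n+1}=b_{n+1}-Ty_n,\qquad m_{n+1}v_{n+1}=z_{n+1}-y_n.$$
Both vectors have norm at most $4\rho^nR_\varepsilon$, which proves (12).

**Step 3.** *If $n\ge1$ and $\theta_n=0$, then*
$$U_n\le\tfrac12(1+q_n)U_{n-1}. \tag{13}$$

Write $m=m_n$, $q=q_n$ and $m'=m_{n+1}=1+q^2m\ge m$. From (6),
$$m'v_{n+1}=md_n-a_n,\qquad m'a_{n+1}=(m'-1)a_n-(m'-m)d_n. \tag{14}$$
Let $X=\|a_n\|$ and $Y=\max\{X,\|v_n\|\}$. Then
$$m'\|v_{n+1}\|\le X+mqY,\qquad m'\|a_{n+1}\|\le(m'-1)X+(m'-m)qY.$$
The second bound does not exceed the first, since $2m-m'\ge m-1\ge0$ and $m'-2\le q(m-1)$. Adding the two bounds gives $U_n\le X+qY\le\frac12(1+q)(X+Y)$, which is (13).

**Step 4.** *Proof of* (ii).

Fix $N$ with $U_N>0$. Let $l$ be the last index $l\le N$ with $\theta_l>0$, or $l=0$ if there is none. For $l<n\le N$, (12) and (13) give
$$\frac1{U_n}-\frac1{U_{n-1}}\ge\frac{1-q_n}{2U_n}\ge\frac{(1-q_n^2)m_n}{32R_\varepsilon\rho^n}=\frac{1-(m_{n+1}-m_n)}{32R_\varepsilon\rho^n}.$$
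Moreover, $\sum_{l<n\le N}(m_{n+1}-m_n)\rho^{-n}\le m_{N+1}\rho^{-N}\le8R_\varepsilon/U_N$. Summing and using (12) at $l$, we obtain
$$\frac{40R_\varepsilon}{U_N}\ge4m_{l+1}\rho^{-l}+\sum_{n=l+1}^N\rho^{-n}.$$
If $l=0$, the right side is at least $\sum_{n=0}^N\rho^{-n}$. Otherwise (7)–(9) give $4m_{l+1}\ge8l/25\ge0.3(l+1)$, so the right side is at least $0.3\sum_{n=0}^N\rho^{-n}$. This proves (ii).

**Step 5.** *Proof of* (iii).

By (9), $\theta_n=0$ for large $n$. Let $q=\lim q_n$. Then $m_n\to1/(1-q^2)$. By (12) and (14), for large $n$,
$$\|a_{n+1}\|\le s\|a_n\|+o(\rho^n),\qquad\|v_{n+1}\|\le q\|v_n\|+\|a_n\|.$$
Hence $a_n=o(\rho^n)$. If $q<\rho$, then $v_n$ and $r_n$ are also $o(\rho^n)$. If $q=\rho$, we use $x_n=y_n-m_nr_n+(m_n-1)a_n$ to get
$$\Phi_n=\big(1-(1-s)m_n\big)\|y_n-p\|^2+m_n(m_n-1)\|r_n\|^2+o(s^n).$$
The first term is nonnegative and $\Phi_n\le s^{n+1}R_\varepsilon^2$. Therefore $\limsup\rho^{-n}\|r_n\|\le(1-s)R_\varepsilon$. Since $\rho^{-n}c_n(\rho)\to1-s$, (iii) follows.

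**Step 6.** *Proof of* (iv).

We may take $\rho=1$ and $R>0$. By (i), (ii) and Lemma 2.2,
$$\liminf_n\|y_n-u\|\ge R. \tag{15}$$

Suppose first that there are infinitely many anchoring indices. By (9), $q_n^{2n+2}$ is bounded away from zero along them. Thus $\sum\theta_n=\infty$, while $\theta_n\to0$. By (7) and (15), the last bracket in (11) has nonpositive upper limit along these indices. Lemma 2.3, (10) and (11) give $\Psi_n\to0$, so $z_n\to p$. As $\sum1/m_n=\infty$, Lemma 2.3 also gives $y_n\to p$.

Now suppose that $n_j$ is the first anchoring index which does not exist. We claim that $m_n<n/6$ for all large $n$. Assume the contrary, and let $G$ be the set of sufficiently large $n$ with $m_n\ge n/12$. For $n\in G$ the second test in (7) fails, so
$$\|z_{n+1}-u\|<(1-1/j)\|y_n-u\|, \tag{16}$$
and $\|z_{n+1}-y_n\|\ge R/(2j)$ by (15). By (10), $\sum D_n<\infty$, and
$$D_{n+1}\ge(1-q_{n+1}^2)(1-1/m_{n+1})\|z_{n+1}-y_n\|^2.$$
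Since $\sum(q_{n+1}^2-q_n^2)\le1$, it follows that $\sum_{n\in G}(1-q_n^2)<\infty$.

For large $n$ we also have $m_{n+1}/(n+1)\ge q_n^2m_n/n$. Choose a large index with $m_n\ge n/6$ from which the tail of the last series is below $1/2$. By induction, all later indices lie in $G$. Then (6) and (16) give
$$\|y_{n+1}-u\|\le\Big(1-\frac1{jm_{n+1}}\Big)\|y_n-u\|,$$
so $y_n\to u$. This contradicts (15) and proves the claim.

If $\lim q_n<1$, then $U_n$ decays geometrically by (13). Otherwise $(1+q_n)/2\le q_n^{4/9}$ for large $n$. By the claim and the identity $q_n^2=\frac{m_{n+1}}{m_n}\big(1-\frac1{m_{n+1}}\big)$, valid for large $n$, we have $\prod_{n=k}^Nq_n^2=O(N^{-5})$ for fixed large $k$. Hence $U_N=O(N^{-10/9})$. In both cases $\sum\|v_n\|<\infty$, so $\{y_n\}$ converges strongly. Its limit is a fixed point by (ii). □

**Example 3.4.** Let $H=\mathbb R$, $u=1$ and $Tx=\rho x$ with $\rho<1$. The process (2), started at $u$, satisfies $x_{n+1}\ge\rho\alpha_n(1-\beta_n)$. Its errors are therefore not summable under the hypotheses of [5, 6]. In contrast, Algorithm 3.1 with $\varepsilon=0$ gives $z_n=T^nu$ for every affine $T$. For $Tx=-x$, where the Picard iterates diverge, it gives $m_n=n$ and $|y_n|\le1/n$.

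The constant in Theorem 3.3(ii) is large. Our second process is designed for the residual alone.

**Algorithm 3.5.** (1) *Initialization: Put $u_0=u$ and $u_{k+1}=\frac1{k+2}u+\frac{k+1}{k+2}Tu_k$ for $0\le k<40$. Put $y_0=u_{40}$ and $y_1=Ty_0$.*

(2) *Iterative step: For $n\ge1$, with $q_n$ given by* (4), *compute*
$$y_{n+1}=Ty_n+\gamma_n(q_n)(y_n-Ty_{n-1})+\alpha_n(q_n)(y_n-Ty_n). \tag{17}$$
*If $q_1=0$, then $y_1$ is a fixed point, and we put $y_n=y_1$ for all $n\ge1$.*

**Theorem 3.6.** *Let $T:H\to H$ be $\rho$-Lipschitzian with $0<\rho\le1$ and $Fix(T)\neq\emptyset$. For every $n\ge1$, the point $y_n$ of Algorithm 3.5, which requires $n+40$ evaluations of $T$, satisfies*
$$\|y_n-Ty_n\|\le\frac{\sqrt{2(1+\rho^{2n+2})}}{1+\rho^{n+1}}\,c_n(\rho)R\le\sqrt2\,c_n(\rho)R.$$
*In particular, $\|y_n-Ty_n\|\le2R/(n+1)$.*

*Proof.* We may assume $q_1>0$.

**Step 1.** *A majorant for $\|v_n\|^2$.*

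Fix $n\ge1$ and put $q=q_n$, $\tilde a=q^{-n-1}a_n$, $\tilde a'=q^{-n-2}a_{n+1}$ and $\tilde d=d_n/q$. From (17),
$$[n+2]_q\,\tilde a'=[n+1]_q\,\tilde a-\tilde d,\qquad[n+2]_q\,v_{n+1}=[n+1]_q\,\tilde d-\tilde a. \tag{18}$$
With $\hat\gamma=\gamma_n(q)$, Lemma 2.4(i) gives
$$\|v_{n+1}\|^2-\|\tilde a'\|^2=\hat\gamma(\|\tilde d\|^2-\|\tilde a\|^2). \tag{19}$$
Define $w_1=\|v_1\|^2$ and $w_{n+1}=\hat\gamma w_n+\Delta$, where
$$\Delta=\|\tilde a'\|^2-\hat\gamma\|\tilde a\|^2=\frac{\|\tilde a\|^2+\|\tilde d\|^2-2[n+1]_q\langle\tilde a,\tilde d\rangle}{[n+2]_q^2}.$$
Since $a_1=0$, $\|\tilde d\|\le\|v_n\|$ and $\{q_n\}$ is nondecreasing, induction using (19) shows that
$$\|v_n\|^2\le w_n,\qquad\|a_n\|^2\le q_n^{2n+2}w_n. \tag{20}$$
Write $\|\tilde a\|=t\sqrt{w_n}$ with $0\le t\le1$. As $([n+1]_q-1)^2\le\hat\gamma[n+2]_q^2$, we have
$$-\frac{2\sqrt{\hat\gamma}\,t\,w_n}{[n+2]_q}\le\Delta\le\frac{2(1+[n+1]_qt)w_n}{[n+2]_q^2}. \tag{21}$$
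In particular $w_{n+1}\le\beta w_n$, with $\beta$ as in Lemma 2.4(iv) for $j=n$. Put $W_n=h_n(q_n)w_n$. Then $W_{n+1}\le h_{n+1}(q)w_{n+1}$, and Lemma 2.4(iv) gives
$$(1-g_n(q))W_n\le2(W_n-W_{n+1}),\qquad(n+3)W_{n+1}\le nW_n+3w_{n+1}. \tag{22}$$

**Step 2.** *Two invariants.*

Put $E_n=\|y_n-p\|^2$, $Z_n=R^2-136W_n$ and
$$L_n=\sum_{i=1}^ns^{-i},\qquad\nu_n=s^{n+1}L_n(L_n+1)=\rho[n]_\rho[n+1]_\rho,$$
$$V_n=\|y_n+L_na_n-p\|^2+\tfrac12\big(\nu_nw_n-L_n(L_n+1)\|a_n\|^2\big).$$
We shall prove that
$$\text{(a)}\ \ V_n\le Z_n,\qquad\qquad\text{(b)}\ \ E_n\le Z_n-\tfrac16n(n+2)W_n. \tag{23}$$

Let $\bar a_k=u_k-Tu_{k-1}$. The preliminary sequence $\{u_k\}$ satisfies (18) and (19) with $q=1$, and $\bar a_1=u_0-u_1$. Hence $\|u_k-u_{k-1}\|\le\|\bar a_k\|$, the norms $\|\bar a_k\|$ are nonincreasing, and $\|u_k-Tu_k\|\le2\|\bar a_k\|$. Lemma 2.1 gives
$$(k+1)\|u_k-p\|^2\le R^2+k\|u_{k-1}-p\|^2-k(k+1)\|\bar a_k\|^2.$$
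Summing, we get $R^2-\|u_k-p\|^2\ge\frac1{12}k(k+2)\|u_k-Tu_k\|^2$. For $k=40$ this yields $E_1\le E_0\le R^2-140w_1$. Since $W_1=w_1$ and $V_1\le E_1+w_1$, (23) holds for $n=1$.

In Steps 3–5 we show that (a) and (b) at $n$ imply (a) at $n+1$.

**Step 3.** *An identity for $V_{n+1}$.*

Write $\alpha,\omega,\gamma$ for $\alpha_n(\rho),\omega_n(\rho),\gamma_n(\rho)$. Put $L=L_n$, $L'=L_{n+1}$ and $N=\sum_{i=1}^{n+1}s^i$. A hat denotes the same quantity with $q$ in place of $\rho$. We have
$$\alpha=\frac1{L'+1},\quad\gamma=\alpha L,\quad N=s^{n+2}L'=s^{n+1}(L+1)=\alpha\nu_{n+1},\quad\nu_n=\gamma\nu_{n+1}.$$
The numbers $\tau=q/\rho$, $\mu=\hat\alpha/\alpha$ and $\chi=\hat\gamma/\gamma$ lie in $(0,1]$. By (17), $a_{n+1}=\hat\alpha r_n+\hat\gamma a_n$, so
$$V_{n+1}=\|Ty_n-p\|^2+2\langle Ty_n-p,\mu r_n+\chi La_n\rangle+\frac{L'+2}{2\alpha}\|a_{n+1}\|^2+\frac{\nu_{n+1}w_{n+1}}2.$$
We substitute
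$$2\langle Ty_n-p,r_n\rangle=E_n-\|Ty_n-p\|^2-\|r_n\|^2,$$
$$2L\langle Ty_n-p,a_n\rangle=V_n-E_n-\tfrac12L(L-1)\|a_n\|^2-\tfrac12\nu_nw_n-2L\langle r_n,a_n\rangle,$$
$$\hat\alpha\|r_n\|^2+2\hat\gamma\langle r_n,a_n\rangle=(\hat L'+1)\|a_{n+1}\|^2-\hat\gamma\hat L\|a_n\|^2.$$
This gives
$$V_{n+1}=\chi V_n+(\mu-\chi)E_n+(1-\mu)\|Ty_n-p\|^2+Q,$$
where
$$2\alpha Q=N\Delta-2\big(\hat L'\|a_{n+1}\|^2-\hat\gamma(\hat L+1)\|a_n\|^2\big)+\big(L'\|a_{n+1}\|^2-\hat\gamma(L+1)\|a_n\|^2\big).$$
The first bracket equals $\hat N\Delta$. The second equals $N\tau^{2n+2}(\tau^2\|\tilde a'\|^2-\hat\gamma\|\tilde a\|^2)$. Therefore
$$Q=\frac{\nu_{n+1}}2\Big(\Lambda\Delta-(1-\tau^2)\tau^{2n+2}\hat\gamma t^2w_n\Big),\qquad\Lambda=1+\tau^{2n+4}-\frac{2\hat N}N. \tag{24}$$
Since $\|Ty_n-p\|^2\le sE_n$ and $V_n\le Z_n$, it suffices to prove
$$Q\le(1-\chi)(Z_n-E_n)+(1-\mu)(1-s)E_n+(Z_{n+1}-Z_n). \tag{25}$$
All three terms on the right are nonnegative. If $\tau=1$, then $Q=0$, so we assume $\tau<1$.

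**Step 4.** *Proof of* (25) *when $\Lambda\ge0$.*

By Lemma 2.4(ii), $\hat N/N=\tau^{n+2}h_{n+1}(q)/h_{n+1}(\rho)\ge\tau^{n+2}h_{n+1}(\tau)$. Hence
$$\Lambda\le\tau^{n+2}[n+3]_\tau(1-g_{n+1}(\tau)). \tag{26}$$
Put $J=\rho h_{n+1}(\rho)\le h_n(\rho)$, so that $\hat\gamma\nu_{n+1}=\chi n(n+1)h_n(\rho)J$. Lemma 2.4(ii) also gives
$$1\le h_n(\rho)\le\frac{[n]_q}{[n]_\tau},\qquad\frac{[n+1]_q}{[n+2]_q}\le\frac{[n+1]_\tau}{[n+2]_\tau}.$$
From (21), (24) and $[n+1]_q\ge n+1$ we obtain
$$Q\le\chi Jn(n+1)w_n\left(\frac{\Lambda[n+1]_\tau}{[n]_\tau[n+2]_\tau}\Big(t+\frac1{n+1}\Big)-\frac{(1-\tau^2)\tau^{2n+2}t^2}2\right).$$
Set $x=-(n+1)\log\tau$ and $b=\tau^{n+2}t\le e^{-x}$. Using (26), $[n+1]_\tau[n+3]_\tau\le[n+2]_\tau^2$ and both parts of Lemma 2.4(iii), we get
$$Q\le\chi\big(g_n(\tau)^{-1}-1\big)Jw_nG,\qquad G=(n+2)^2\Big(b+\frac{e^{-x}}{n+1}\Big)-\frac{3n(n+1)b^2}{2x}.$$

We now estimate $G$. First,
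$$G\le n(n+1)\Big(b-\frac{3b^2}{2x}\Big)+(4n+8)e^{-x}.$$
The bracket is at most $x/6$. Since $xb\le1/e$, it is also at most $b-4b^3\le1/\sqrt{27}$. Thus it is at most $\bar x/6$, where $\bar x=\min\{x,2/\sqrt3\}$. Next, $4ne^{-x}\le n^2e^{-2\bar x}/15+60$.

The function $y/6-y^2/36+e^{-2y}/15$ increases on $[0,2/\sqrt3]$, because its derivative is concave and positive at both endpoints. Its value at $2/\sqrt3$ is less than $0.163<1/6$. Consequently,
$$G\le n(n+1)\Big(\frac16+\frac{\bar x^2}{36}\Big)+68\le\Big(\frac{n(n+2)}6+68\Big)h_n(\tau).$$
The last inequality uses $h_n(\tau)\ge1+\frac{(n-1)\bar x^2}{6(n+1)}$ and $\frac{n+3}{n+1}\bar x^2\le6$.

Finally, Lemma 2.4(ii) gives $Jh_n(\tau)\le h_n(q)$ and $g_n(q)\le\chi=g_n(q)/g_n(\rho)\le g_n(\tau)$. Hence
$$Q\le(1-\chi)\Big(\frac{n(n+2)}6+68\Big)W_n\le(1-\chi)(Z_n-E_n)+136(W_n-W_{n+1})$$
by (23)(b) and (22). This proves (25).

**Step 5.** *Proof of* (25) *when $\Lambda<0$.*

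Put $A=\alpha-\hat\alpha$, $B=\hat\omega-\omega$ and $\xi=\rho^n$. By Lemma 2.4(v), $0\le A\le\xi B$. Using Lemma 2.4(i), $N=(1-\omega)/\omega$, $\alpha=s^{n+1}\omega$ and their hatted versions, we find
$$(1-\omega)(1-\tau^2)=B+q^2A,\qquad\Gamma:=-\hat\omega(1-\omega)\Lambda=\frac{\tau^2A}{\xi^2}-B.$$
Thus $0<\Gamma\le A(1-\xi)/\xi^2$. In particular, $\rho<1$ and $B>0$. We insert the lower bound of (21) in (24) and maximize over $t$:
$$Q\le\frac{\nu_{n+1}w_ns^{n+1}\hat\omega^2\Lambda^2}{2(1-\tau^2)}\le\frac{\nu_nw_ns^{n+1}\Gamma^2}{2\gamma(1-\omega)B}.$$
On the other hand, (23)(a) and (20) give
$$Z_n+E_n\ge2\big\|y_n-p+\tfrac L2a_n\big\|^2+\frac{\nu_nw_n-L\|a_n\|^2}2\ge\frac{L\nu_nw_n}{2(L+1)}=\frac{\gamma\nu_nw_n}{2(1-\omega)}.$$
Therefore $Q\le c\big((Z_n-E_n)+2E_n\big)$, where
$$c=\frac{s^{n+1}\Gamma^2}{\gamma^2B}\le\frac{sA(1-\xi)^2}{\gamma^2\xi}.$$
Now $s(1-\xi)/\gamma=(1-s^{n+2})/(1+\xi)\le1$. It follows that
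$$c\le\frac{A(1-\xi)}{\gamma\xi}\le\frac{B-A}\gamma=1-\chi$$
and
$$c\le\frac{A(1-s^{n+2})^2}{s\xi(1+\xi)^2}\le\frac{A(1-s^{n+2})}{4s\xi^2}=\frac{(1-\mu)(1-s)}4.$$
These two estimates prove (25).

**Step 6.** *Proof of* (23).

First apply Steps 2–5 with $\rho$ replaced by $1$, which is also a Lipschitz constant of $T$. Assume (a) and (b) at $n$. Then (a) holds at $n+1$, and by Lemma 2.1 it implies
$$(n+2)E_{n+1}\le Z_{n+1}+(n+1)E_n-\tfrac12(n+1)(n+2)w_{n+1}.$$
Using (b), $Z_n\le Z_{n+1}$ and (22), we get
$$E_{n+1}\le Z_{n+1}-\tfrac16(n+1)(nW_n+3w_{n+1})\le Z_{n+1}-\tfrac16(n+1)(n+3)W_{n+1}.$$
So (b) holds for all $n$. Since (b) does not involve $\rho$, Steps 2–5 now give (a) for the original $\rho$ and all $n$.

**Step 7.** *The residual bound.*

Put $e=y_n-p$, $f=La_n$, $\zeta=\rho^{n+1}$ and $M=s^n(L+1)$. Then $(1-s)M=1-\zeta^2$ and $L\zeta^2=M-1$. Since $sw_n\ge\|d_n\|^2=\|a_n-r_n\|^2$,
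$$R^2\ge V_n\ge\|e\|^2+\langle f,2e-Mr_n\rangle+\frac{1+\zeta^2}2\|f\|^2+\frac{ML}2\|r_n\|^2.$$
Minimizing over $f$ gives
$$R^2\ge\frac{M\big(2\langle e,r_n\rangle-(1-s)\|e\|^2\big)-\frac12M^2\|r_n\|^2}{1+\zeta^2}+\frac{ML}2\|r_n\|^2.$$
The inequality $\|e-r_n\|^2\le s\|e\|^2$ says that $2\langle e,r_n\rangle-(1-s)\|e\|^2\ge\|r_n\|^2$. Hence
$$R^2\ge\frac{M^2\|r_n\|^2}{2s^n(1+\zeta^2)}.$$
Since $c_n(\rho)=\rho^n(1+\zeta)/M$, the first assertion follows. The last one is the case $\rho=1$. □

We now show that the coefficients must depend on $T$. A *prescribed process with $n$ evaluations* has the form
$$x_0=u,\qquad x_k=u+\sum_{i<k}t_{ki}(Tx_i-x_i)\quad(1\le k\le n),$$
where the real numbers $t_{ki}$ do not depend on $T$. Once all evaluation points are listed, this covers the Mann, Ishikawa and S-iteration processes, (1), (2) and their inertial variants, started at $u$ with parameters fixed in advance.

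**Theorem 3.7.** *Let $H=\mathbb R^2$, $\|u\|=1$ and $N\in\mathbb N$. Suppose that a prescribed process with $n$ evaluations satisfies $\|x_n-Tx_n\|\le1/(2N)$ for every rotation $T$ about $0$. Then for each $\rho\in(0,1)$ there is a linear $\rho$-contraction for which*
$$\|x_n\|\ge\frac{1-\rho}{4N+2}\,\rho^{\,n-N}.$$

*Proof.* Identify $H$ with $\mathbb C$ and $u$ with $1$. For $Tx=\zeta x$ we have $x_n=P(\zeta)=\sum_{j=0}^np_j\zeta^{n-j}$, where $P(1)=1$. Put $p_j=0$ for $j>n$ and $K=\rho^{-n}\max_{|\zeta|=\rho}|P(\zeta)|$. Cauchy's estimate gives $|p_j|\le K\rho^j$, so
$$\eta:=\sum_{j\ge N}|p_j|\le\frac{K\rho^N}{1-\rho}.$$
The polynomial $Q(\zeta)=(1-\zeta)\sum_{j<N}p_j\zeta^j$ has degree at most $N$, and $|Q'(1)|\ge1-\eta$. By hypothesis, $|Q|\le1/(2N)+2\eta$ on the unit circle. Bernstein's inequality $\max|Q'|\le N\max|Q|$ on that circle gives $1-\eta\le\frac12+2N\eta$. Hence $\eta\ge1/(4N+2)$, and the assertion follows. □

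Thus a prescribed process with residual $O(1/n)$ on nonexpansive mappings misses the rate $\rho^n$ by an exponentially large factor, for every $\rho<1$. The same is true of its residual, since $\|x_n-Tx_n\|\ge(1-\rho)\|x_n\|$.

## 4. Consequences

We return to the common solution problem of [6]. Let $\Omega[VI(C,A)]$ denote the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Recall that $A$ is $\eta$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y\in C$.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of $H$, let $S:C\to C$ be nonexpansive, and let $A_i:C\to H$ be $\eta_i$-inverse strongly monotone for $i=1,2$. Assume that*
$$\mathcal F=Fix(S)\cap\Omega[VI(C,A_1)]\cap\Omega[VI(C,A_2)]\ne\emptyset.$$
*For $0<\lambda_i<2\eta_i$ put $T=SP_C(I-\lambda_1A_1)P_C(I-\lambda_2A_2)P_C$. Then the sequence $\{y_n\}$ of Algorithm 3.1 with $\varepsilon>0$ converges strongly to a point of $\mathcal F$. The estimates of Theorems 3.3 and 3.6 hold for the respective algorithms, with $R=\operatorname{dist}(u,\mathcal F)$ and every Lipschitz constant $\rho\in(0,1]$ of $T$.*

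*Proof.* Each $T_i=P_C(I-\lambda_iA_i)$ is nonexpansive with fixed point set $\Omega[VI(C,A_i)]$. Let $z\in\mathcal F$ and $x\in C$. If $\|T_ix-z\|=\|x-z\|$, then inverse strong monotonicity gives $A_ix=A_iz$, and firm nonexpansiveness of $P_C$ gives $T_ix=x$. Similarly, for $x\in H$, $\|P_Cx-z\|=\|x-z\|$ implies $x\in C$.

If $Tx=x$, none of the factors of $T$ decreases the distance to $z$. We obtain successively $x\in C$, $T_2x=x$, $T_1x=x$ and $Sx=x$. Hence $Fix(T)=\mathcal F$, and Theorems 3.3 and 3.6 apply. □

**Remark 4.2.** If $S$ is a contraction, or if one of the $A_i$ is strongly monotone, then $T$ is a contraction. The same algorithm then has error $O(\rho^n)$, although it is not told that this case occurs.

## 5. Conclusion

In Hilbert spaces, one adaptive process of Halpern-type combines strong convergence for nonexpansive mappings, Picard's error bound up to a factor arbitrarily close to $1$, and residuals of minimax order uniformly in $\rho\in(0,1]$. For the residual alone, not knowing $\rho$ costs at most 40 evaluations and a factor $\sqrt2$, whereas prescribing the coefficients costs an exponential factor.

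We have not determined whether $\sqrt2$ can be replaced by $1$ after a bounded number of extra evaluations, or whether Algorithm 3.5 converges strongly when $\rho=1$. When the trajectory of Algorithm 3.1 has finite length, we do not claim that its limit is the fixed point nearest to $u$.
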